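# A Simpler Approximation Scheme for (Constrained) k-Means with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean $k$-means with outliers, one discards up to $m$ of $n$ points in $\mathbb R^d$ and serves the others with $k$ centers, minimizing the sum of squared distances. Zhang, Huang, and Feng (MFCS 2024) gave a $(1+\varepsilon)$-approximation in $n^2d((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ time, and used a coreset to make the dependence on $n$ linear. We give a short, self-contained proof of the linear bound. The algorithm ranks the points at random and repeatedly selects the point whose squared distance to the selected set, divided by its rank, is largest. It then tries averages of a few selected points as centers. The analysis consists of a pigeonhole argument, two expectations for a random order, and Markov's inequality. It also covers capacity and fairness constraints.

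**Keywords and phrases** Approximation algorithms, clustering, outliers, farthest-first traversal

## 1 Introduction

The $k$-means objective measures a clustering by the squared distances from the points to their centers. A handful of distant points can dominate this sum, so it is natural to let a solution ignore some of the input. This gives the $k$-means with outliers ($k$-MeansOut) problem.

▶ **Definition 1** (Euclidean $k$-MeansOut). *The input is a finite set $\mathcal P\subset\mathbb R^d$ and positive integers $k$ and $m$. The task is to choose at most $k$ centers $\mathcal C\subset\mathbb R^d$ and at most $m$ outliers $\mathcal O\subseteq\mathcal P$ minimizing $\sum_{p\in\mathcal P\setminus\mathcal O}\min_{c\in\mathcal C}\|p-c\|^2$.*

Without outliers, approximation schemes for fixed $k$ are known both for the standard problem [16] and for constrained versions [6, 4]. With outliers, the schemes obtained in [9, 2, 15] take time exponential in both $k$ and $m$. Zhang, Huang, and Feng [19] proved that the exponential dependence on $m$ can be avoided. Their algorithm extends the recursive sampling and pruning method of Kumar, Sabharwal, and Sen [16]. It takes $n^2d((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ time and succeeds with probability at least $1-e^{-1}$. The coreset of Huang et al. [13] saves a factor of $n$.

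The simplest other route we know uses a theorem of Goyal, Jaiswal, and Kumar [11, Theorem 1], which also appears in Bhattacharya et al. [3]. It produces candidate centers for any $t$ fixed clusters of a larger clustering. Treating the outliers as $m$ singleton clusters and setting $t=k$ gives the linear bound; a related adaptation for general metrics is in [12]. This deduction is brief, but the work lies in the cited theorem. Its algorithm starts from a constant-factor bi-criteria solution, such as that of [1], and performs $D^2$-sampling. Its analysis builds on [4], which distinguishes two kinds of clusters, splits a cluster into near and far points, and extracts uniform samples from non-uniform ones.

### 1.1 Our Results

We prove the following theorem from first principles. It implies both the main theorem of [19] (Theorem 2 there) and its accelerated form (Theorem 20 there).

▶ **Theorem 2.** *There is a randomized algorithm that, given $\varepsilon\in(0,1)$ and an instance $(\mathcal P,k,m)$ of Euclidean $k$-MeansOut with $n$ points in $\mathbb R^d$, runs in $nd((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ time and returns a feasible solution. With probability at least $2/3$, its cost is at most $1+\varepsilon$ times the optimum.*

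Our contribution is the proof, which Table 1 compares with the earlier arguments. It finds the centers for all clusters at once, and needs no recursion, initial approximate solution, coreset, or Chernoff bound.

■ **Table 1** Three routes to the running time in Theorem 2.

| Reference | Construction of candidates | Analysis | Auxiliary algorithms | Repetitions |
|---|---|---|---|---|
| [19] | Recursive sampling and halving | Induction on clusters, two cases, near/far split | Bi-criteria approximation and coreset | $15^k$ |
| Derived from [11, 3] | $D^2$-sampling and copies of centers | Two cases, near/far split, simulation of uniform samples | Bi-criteria approximation | $2^k$ |
| This work | One shuffle and one greedy loop | Pigeonhole principle and Markov's inequality | None | 1 |

### 1.2 Our Techniques

As in the earlier schemes, we start from an observation of Inaba, Katoh, and Imai [14]: the mean of $O(\varepsilon^{-1})$ random points of a cluster is a good center for it. The difficulty is to obtain such a sample when the cluster is unknown and possibly tiny.

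If the input is put in random order, the first few points of each cluster already form a uniform sample of that cluster. We compute one small set $\mathcal S$ that contains a nearby substitute for each of these points. For a cluster of size $N$, the squared error we can afford is proportional to $1/N$, and its first points have ranks proportional to $n/N$. *The rank of a point therefore tells us how accurately to represent it, even though we do not know its cluster.* We ask that every point have squared distance to $\mathcal S$ at most a suitable multiple of its rank. This is a weighted $k$-center problem, for which a greedy algorithm suffices.

Several ingredients are borrowed. The greedy rule and its factor 3 are due to Dyer and Frieze [8]; the unweighted rule is the farthest-first traversal of Gonzalez [10]. Replacing sample points by nearby representatives is used in [4, 3, 19], and giving each outlier its own center is used in [3, 12]. Dividing a score by a random number and keeping the largest ratios is the idea of priority sampling [7]. Our use of a random order also recalls Meyerson's online facility location algorithm [17]. The step we have not seen elsewhere is to let one random order supply both the cluster samples and the weights for the greedy rule.

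## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a finite nonempty set $\mathcal X\subset\mathbb R^d$ and a point $y$, let $c(\mathcal X)$ be the centroid of $\mathcal X$, and put

$$\operatorname{dist}(y,\mathcal X)=\min_{x\in\mathcal X}\|x-y\|,\qquad \Delta(\mathcal X,y)=\sum_{x\in\mathcal X}\|x-y\|^2,\qquad \Delta(\mathcal X)=\Delta(\mathcal X,c(\mathcal X)).$$

The empty set has cost zero. Expanding the squares around $c(\mathcal X)$ gives the standard identity

$$\Delta(\mathcal X,y)=\Delta(\mathcal X)+|\mathcal X|\,\|y-c(\mathcal X)\|^2. \tag{1}$$

Arithmetic operations and draws of uniform random integers take unit time.

A *random ranking* of an $n$-point set $\mathcal P$ is a uniformly random bijection $r:\mathcal P\to[n]$. We need two standard facts about it. The first is the estimate of [14] for sampling without replacement.

▶ **Lemma 3.** *Fix a nonempty set $\mathcal X\subseteq\mathcal P$ and a positive integer $M$. Let $r$ be a random ranking of $\mathcal P$, and let $\mathcal R$ consist of the $\min\{M,|\mathcal X|\}$ points of $\mathcal X$ with the smallest ranks. Then*

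$$\mathbb E\,\|c(\mathcal R)-c(\mathcal X)\|^2\le\frac{\Delta(\mathcal X)}{M|\mathcal X|}\qquad\text{and}\qquad \mathbb E\,\max_{p\in\mathcal R}r(p)\le\frac{Mn}{|\mathcal X|}.$$

**Proof.** Let $N=|\mathcal X|$. Both bounds are immediate if $N\le M$. Otherwise, translate so that $c(\mathcal X)=0$, and list $\mathcal R$ as $x_1,\dots,x_M$ in order of rank.

Each $x_a$ is uniform in $\mathcal X$. Given $x_a$, any other $x_b$ is uniform in $\mathcal X\setminus\{x_a\}$ and so has mean $-x_a/(N-1)$. Hence $\mathbb E\langle x_a,x_b\rangle\le0$ for $a\ne b$, and

$$\mathbb E\|c(\mathcal R)\|^2\le \frac1{M^2}\sum_{a=1}^M\mathbb E\|x_a\|^2=\frac{\Delta(\mathcal X)}{MN}.$$

A point $q\in\mathcal P\setminus\mathcal X$ precedes $x_M$ exactly when it is among the first $M$ points of $\mathcal X\cup\{q\}$. This has probability $M/(N+1)$, so $\mathbb E\,r(x_M)=M+(n-N)M/(N+1)\le Mn/N$. ◀

## 3 The Sampling Algorithm

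Algorithm 1 builds a set of candidate centers. Its only random step is the ranking. Ties are broken arbitrarily, and points may be selected again once all of $\mathcal P$ has been selected.

■ **Algorithm 1** $\textsf{Candidates}(\mathcal P,k,m,\varepsilon)$.

> 1. Set $M=\lceil24/\varepsilon\rceil$ and $T=k+m+54kM^2$.
> 2. Draw a random ranking $r$ of $\mathcal P$. Let $s_1$ be the point of rank 1, and set $\mathcal S_1=\{s_1\}$.
> 3. For $t=2,\dots,T$, let $s_t$ be a point $p\in\mathcal P$ maximizing $\operatorname{dist}(p,\mathcal S_{t-1})^2/r(p)$, and set $\mathcal S_t=\mathcal S_{t-1}\cup\{s_t\}$.
> 4. Return the set $\mathcal Q$ of means of all nonempty sequences of at most $M$ points of $\mathcal S_T$, with repetitions allowed.

Steps 2 and 3 take $O(ndT)$ time if we maintain each point's squared distance to the selected set. Step 4 examines at most $(T+1)^M$ sequences, each in $O(dM)$ time. Since $T=O(m+k\varepsilon^{-2})$, we have

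$$|\mathcal Q|\le((k+m)\varepsilon^{-1})^{O(\varepsilon^{-1})}, \tag{2}$$

and Algorithm 1 runs in $nd((k+m)\varepsilon^{-1})^{O(\varepsilon^{-1})}$ time.

### 3.1 An Overview of Analysis

Before the ranking is drawn, fix any partition of $\mathcal P$ into clusters $\mathcal P_1,\dots,\mathcal P_k$ and a set $\mathcal O$ with $|\mathcal O|\le m$. Empty parts are allowed. Write $\Delta^*=\sum_i\Delta(\mathcal P_i)$.

▶ **Lemma 4.** *With probability at least $2/3$, there are $c_1,\dots,c_k\in\mathcal Q$ with $\sum_i\Delta(\mathcal P_i,c_i)\le(1+\varepsilon)\Delta^*$.*

We first show that the greedy set $\mathcal S_T$ covers $\mathcal P$ within a factor 3 of any other set of $T$ points, when distances are scaled by the square root of the rank. We then compare $\mathcal S_T$ with a set consisting of the centroids, the outliers, and a few stray points. Finally, we move the first $M$ points of each cluster to $\mathcal S_T$ and average them.

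### 3.2 Proof of Lemma 4

Put $w(p)=\sqrt{r(p)}$. The next lemma is the guarantee of Dyer and Frieze [8], which we prove for completeness. It holds for every ranking.

▶ **Lemma 5.** *Let $\rho\ge0$, and suppose that a set $\mathcal Y\subset\mathbb R^d$ of at most $T$ points satisfies $\operatorname{dist}(p,\mathcal Y)\le\rho\,w(p)$ for all $p\in\mathcal P$. Then $\operatorname{dist}(p,\mathcal S_T)\le3\rho\,w(p)$ for all $p\in\mathcal P$.*

**Proof.** Run the greedy rule once more to obtain $s_{T+1}$. For $2\le t\le T+1$, let

$$D_t=\max_{p\in\mathcal P}\frac{\operatorname{dist}(p,\mathcal S_{t-1})}{w(p)}.$$

This maximum is attained at $s_t$ and is nonincreasing in $t$. We must show that $D:=D_{T+1}\le3\rho$.

By the pigeonhole principle, there are $a<b\le T+1$ such that $s_a$ and $s_b$ have a common nearest point in $\mathcal Y$. Their distance $\delta=\|s_a-s_b\|$ is therefore at most $\rho(w(s_a)+w(s_b))$. We also have

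$$\delta\ge D\,w(s_b)\qquad\text{and}\qquad\delta\ge D\,(w(s_a)-w(s_b)). \tag{3}$$

The first inequality holds because $s_a\in\mathcal S_{b-1}$ and $D_b\ge D$. The second needs proof only if $w(s_a)>w(s_b)$. Then $a\ge2$, since $s_1$ has rank 1, and the triangle inequality gives

$$\delta\ge\operatorname{dist}(s_a,\mathcal S_{a-1})-\operatorname{dist}(s_b,\mathcal S_{a-1})\ge D_a(w(s_a)-w(s_b))\ge D(w(s_a)-w(s_b)).$$

Adding twice the first inequality in (3) to the second yields $D(w(s_a)+w(s_b))\le3\delta$. Hence $D\le3\rho$. ◀

**Proof (of Lemma 4).** An empty cluster can take any center in $\mathcal Q$, so below $i$ ranges over the nonempty clusters. Let $c_i^*=c(\mathcal P_i)$, and define $\rho\ge0$ by

$$\rho^2=\frac{\Delta^*}{9kM^2n}.$$

Call $p\in\mathcal P_i$ *stray* if $\|p-c_i^*\|^2>\rho^2r(p)$. If $\Delta^*=0$, no point is stray. Otherwise, since $r(p)$ is uniform in $[n]$, the point $p$ is stray with probability at most $\|p-c_i^*\|^2/(\rho^2n)$. The expected number of stray points is thus at most $9kM^2$. By Markov's inequality, with probability at least $5/6$ there are at most $54kM^2$ of them.

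In that event, the centroids, the outliers, and the stray points together form a set $\mathcal Y$ of size at most $T$. Each point $p\in\mathcal P$ either belongs to $\mathcal Y$ or is within distance $\rho\,w(p)$ of its centroid. Lemma 5 then gives

$$\operatorname{dist}(p,\mathcal S_T)^2\le9\rho^2r(p)=\frac{\Delta^*\,r(p)}{kM^2n}\qquad\text{for all }p\in\mathcal P. \tag{4}$$

Let $\mathcal R_i$ consist of the $\min\{M,|\mathcal P_i|\}$ points of $\mathcal P_i$ with the smallest ranks, and let $r_i$ be the largest of these ranks. Replace each point of $\mathcal R_i$ by a nearest point of $\mathcal S_T$, and let $c_i\in\mathcal Q$ be the mean of the resulting sequence. The mean moves by at most the largest displacement of a point. So whenever (4) holds, $\|c_i-c(\mathcal R_i)\|^2\le\Delta^*r_i/(kM^2n)$. Using (1) and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we then obtain

$$\sum_i\Delta(\mathcal P_i,c_i)-\Delta^*=\sum_i|\mathcal P_i|\,\|c_i-c_i^*\|^2\le Z,$$

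where

$$Z:=2\sum_i|\mathcal P_i|\left(\|c(\mathcal R_i)-c_i^*\|^2+\frac{\Delta^*r_i}{kM^2n}\right).$$

The nonnegative variable $Z$ is defined for every ranking, so we can take its expectation without conditioning on (4). By Lemma 3,

$$\mathbb E Z\le2\sum_i\left(\frac{\Delta(\mathcal P_i)}{M}+\frac{\Delta^*}{kM}\right)\le\frac{4\Delta^*}{M}\le\frac{\varepsilon\Delta^*}{6}.$$

Markov's inequality gives $Z\le\varepsilon\Delta^*$ with probability at least $5/6$ (if $\Delta^*=0$, then $Z=0$). By the union bound, this inequality and (4) hold together with probability at least $2/3$. ◀

## 4 Application to Euclidean k-MeansOut

It remains to try all choices of $k$ candidates.

■ **Algorithm 2** The approximation scheme for Euclidean $k$-MeansOut.

> 1. Compute $\mathcal Q=\textsf{Candidates}(\mathcal P,k,m,\varepsilon)$.
> 2. For each $(c_1,\dots,c_k)\in\mathcal Q^k$, form the solution that opens these centers and discards the $\min\{m,n\}$ points farthest from $\{c_1,\dots,c_k\}$.
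> 3. Return the cheapest solution formed.

**Proof (of Theorem 2).** Every solution formed is feasible. Let $\mathcal P_1,\dots,\mathcal P_k,\mathcal O$ be the clusters and outliers of an optimal solution, whose cost is $\mathrm{opt}$. By (1), $\Delta^*\le\mathrm{opt}$. By Lemma 4, with probability at least $2/3$ some tuple in $\mathcal Q^k$ satisfies

$$\sum_i\Delta(\mathcal P_i,c_i)\le(1+\varepsilon)\,\mathrm{opt}.$$

The left side is the cost of discarding $\mathcal O$ and assigning each $\mathcal P_i$ to $c_i$. The solution formed for this tuple costs no more, because it uses nearest centers and discards the most expensive points.

Each tuple is evaluated in $O(ndk+nm)$ time. Together with (2) and the running time of Algorithm 1, this gives the bound $nd((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$. ◀

## 5 Extensions to Constrained Cases

Lemma 4 holds for an arbitrary fixed partition, so it fits the framework of Ding and Xu [6], as does the corresponding lemma of [19].

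A *constraint* specifies a nonempty family of feasible partitions $(\mathcal P_1,\dots,\mathcal P_k,\mathcal O)$, each with $|\mathcal O|\le m$. The goal is to minimize $\sum_i\Delta(\mathcal P_i,c_i)$ over feasible partitions and centers $c_1,\dots,c_k\in\mathbb R^d$, which may coincide. A *partition algorithm* finds a cheapest feasible partition for given centers.

▶ **Theorem 6.** *If a constraint has a partition algorithm with running time $\tau$, then a $(1+\varepsilon)$-approximate solution can be found with probability at least $2/3$ in $(nd+\tau)((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ time.*

**Proof.** Use the partition algorithm in step 2 of Algorithm 2, and apply Lemma 4 to an optimal feasible partition. For the tuple supplied by the lemma, this partition costs at most $1+\varepsilon$ times the optimum, and the partition algorithm does at least as well. The time bound follows from (2). ◀

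The two constrained applications in [19] follow from known partition algorithms.

### 5.1 The Algorithm for Capacitated k-MeansOut

Here each cluster may contain at most $u$ points. Give each center $c_i$ exactly $\min\{\lfloor u\rfloor,n\}$ slots, each of which a point $p$ can occupy at cost $\|p-c_i\|^2$. Add $\min\{m,n\}$ slots of cost zero for the outliers. A cheapest feasible partition corresponds to a minimum-cost matching of all points into slots, which can be computed in $(nk)^{O(1)}d$ time [18]. Theorem 6 therefore gives running time $n^{O(1)}d((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$.

### 5.2 The Algorithm for Fair k-MeansOut

Here the points belong to $\ell$ disjoint groups. Group $j$ may contain at most $m_j$ outliers, and must make up a fraction in $[\alpha_j,\beta_j]$ of every nonempty cluster. Let $m=\sum_jm_j$.

We use the following result of Dabas, Gupta, and Inamdar [5], in the form quoted in [19]: for a given set of at most $k$ centers, a cheapest feasible choice of outliers and assignment can be computed in $(k\ell)^{O(k\ell)}n^{O(1)}dL$ time, where $L$ is the bit-size of the instance. Coinciding centers cause no difficulty, since a union of fair clusters is fair. Theorem 6 gives running time $n^{O(1)}d((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}(k\ell)^{O(k\ell)}L$.

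## 6 Conclusions

A farthest-first traversal weighted by random ranks selects at most $m+O(k\varepsilon^{-2})$ points. For any fixed clustering with $m$ outliers, averages of $O(\varepsilon^{-1})$ of these points provide near-optimal centers with constant probability. This gives an elementary proof of the main theorem of [19], with running time linear in $n$.

The outliers enter the proof of Lemma 4 only as $m$ additional points of the comparison set $\mathcal Y$. The enumeration still incurs a factor $m^{O(k\varepsilon^{-1})}$, so our argument does not answer the question raised in [19] of whether time $(ndm)^{O(1)}f(k,\varepsilon)$ is achievable.
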